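# A Short Proof of the e/(e−1) Guarantee for the Partial Latin Square Extension Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gomes, Regis, and Shmoys obtained an $e/(e-1)$-approximation algorithm for the Partial Latin Square Extension (PLSE) problem by rounding a linear program. We prove this guarantee, and in fact the ratio $30/19$, for a known local search algorithm that is deterministic and runs in polynomial time (of high degree). The proof is one short induction and uses no outside result. A separate argument, based on bipartite matching, recovers their bound relative to the LP optimum.

**Keywords:** Latin square, local search, approximation algorithm.

## 1 Problem statement.

Color some of the cells of an $n\times n$ array with colors from $\{1,\ldots,n\}$, never repeating a color within a row or a column. The result is a *partial latin square* (PLS) of order $n$. An *extension* of a PLS $\Pi$ is a PLS that agrees with $\Pi$ on every cell colored in $\Pi$. The PLSE problem asks for an extension that colors as many new cells as possible, and it is NP-hard [2]. We write $OPT$ for this maximum. A *$\rho$-approximation algorithm* runs in polynomial time and colors at least $OPT/\rho$ new cells. This is the stronger of the two objectives in [7]: the guarantee persists if the pre-assigned cells are added to both counts.

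Kumar, Russell, and Sundaram [11] achieved the ratio 2. Gomes, Regis, and Shmoys [7] improved it to $e/(e-1)$. They solve a linear program, decompose its solution into matchings, round at random, and then derandomize. Hajirasouliha, Jowhari, Kumar, and Sundaram [8] reached $3/2+\varepsilon$ by local search, relying for the analysis on a theorem of Hurkens and Schrijver [10]. The more involved set packing algorithms of Cygan [3] and of Fürer and Yu [5] give $4/3+\varepsilon$.

In this note we analyze the local search of [8, 10] from first principles. The algorithm and the ratio are known, and our contribution is the proof. Its basic step, deleting a triple that has only one conflict together with the triple it conflicts with, comes from earlier analyses of local search (see [10, 9, 4] and, for an explicit version, the proof of Lemma 3.11 in [3]). There such deletions are made in rounds, and one must control both the number of rounds and the growth of improving sets from round to round. Here we delete a single pair and pass a weight to its neighbors. One linear inequality then does all the bookkeeping; we have not found this inequality in the literature. Sections 2 and 3 contain the entire proof of the approximation guarantee. Section 4 is an independent supplement on the LP bound.

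## 2 An inequality for two extensions.

Fix a PLS $\Pi$. Call a triple $(i,j,k)$ *admissible* if cell $(i,j)$ is empty in $\Pi$ and color $k$ appears in neither row $i$ nor column $j$ of $\Pi$. Two triples *conflict* if they agree in at least two coordinates; in particular, every triple conflicts with itself. A *packing* is a set of admissible triples in which no two distinct members conflict. Reading $(i,j,k)$ as "give cell $(i,j)$ color $k$" identifies packings with extensions of $\Pi$.

For each of the three pairs of coordinates, at most one member of a packing agrees with a given triple in that pair. Hence

$$\text{a triple conflicts with at most three members of any packing.}\tag{1}$$

For packings $A$ and $X$, let $N_A(X)$ be the set of members of $A$ that conflict with some member of $X$. For a weight function $w$, we write $w(X)=\sum_{b\in X}w(b)$.

**Theorem 1.** Let $A$ and $B$ be packings, and let $w$ assign nonnegative weights to the members of $B$. Suppose that $|N_A(X)|\ge |X|$ for every $X\subseteq B$ with $w(X)<2$. Then

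$$2|B|\;\le\;3|A|+w(B).$$

**Proof.** We use induction on $|B|$. For $b\in B$, let $d(b)=|N_A(\{b\})|$. By (1), $\sum_{b\in B}d(b)\le 3|A|$. So if $d(b)+w(b)\ge2$ for all $b\in B$, we are done by summing over $B$. This covers the case $B=\emptyset$.

Otherwise, choose $b$ with $d(b)+w(b)<2$. The hypothesis applies to $\{b\}$, so $d(b)=1$ and $w(b)<1$. Let $a$ be the member of $A$ in conflict with $b$, and put $A'=A\setminus\{a\}$ and $B'=B\setminus\{b\}$. By (1), at most two members of $B'$ conflict with $a$. Add $w(b)$ to the weight of each of them, and call the resulting weights on $B'$ by the name $w'$. Then

$$w'(B')\;\le\; w(B)-w(b)+2w(b)\;<\;w(B)+1.$$

The hypothesis holds for $A'$, $B'$, and $w'$. Indeed, let $X\subseteq B'$ with $w'(X)<2$.

- If no member of $X$ conflicts with $a$, then $w(X)=w'(X)<2$, and so $|N_{A'}(X)|=|N_A(X)|\ge|X|$.
- If some member does, then $w(X\cup\{b\})\le w'(X)<2$, and so $|N_{A'}(X)|=|N_A(X\cup\{b\})|-1\ge|X|$.

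By induction, $2(|B|-1)\le 3(|A|-1)+w(B)+1$, which is the claim. $\square$

## 3 Applying local search.

Fix an integer $t\ge1$. The algorithm inserts up to $t$ triples at a time, as long as they displace fewer triples than they add.

**Input:** A PLS $\Pi$ of order $n$.

**Output:** A packing $A$, that is, an extension of $\Pi$.

(1) Set $A\leftarrow\emptyset$.

(2) While there is a packing $X$ with $|N_A(X)|<|X|\le t$, set $A\leftarrow (A\setminus N_A(X))\cup X$.

**Theorem 2.** For each fixed $t\ge 1$, local search is a deterministic $\frac32\left(1+\frac1t\right)$-approximation algorithm for the PLSE problem. In particular, $t=19$ gives the ratio $30/19<e/(e-1)$.

**Proof.** Each iteration replaces $A$ by a larger packing, so there are at most $n^2$ iterations. Each one can be carried out by trying all $O(n^{3t})$ sets of at most $t$ triples. The running time is therefore polynomial.

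Let $A$ be the output and let $B$ be an optimal packing. Give every member of $B$ weight $2/(t+1)$. A subset of $B$ has weight less than 2 exactly when it has at most $t$ members, so the stopping condition is enough for the hypothesis of Theorem 1. Hence

$$2|B|\le 3|A|+\frac{2|B|}{t+1},\qquad\text{that is,}\qquad OPT=|B|\le\frac32\left(1+\frac1t\right)|A|.$$

Finally, $30/19<e/(e-1)$ is equivalent to $e<30/11=2.727\ldots$, which is true. $\square$

The short proof has a cost in the size of the exchanges. The sharp bound of Hurkens and Schrijver [10] shows that $t=6$ already gives $11/7<e/(e-1)$. With either value of $t$, the time bound for exhaustive search is much worse than that for solving the linear program of [7].

## 4 A stronger benchmark for PLSE.

The analysis in [7] also compares its solution with the optimum of a linear program, which Theorem 2 does not do. For completeness we derive that bound too, without the packing formulation or the decomposition algorithm of [7].

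The *assignment LP* has a variable $x_{ijk}\ge0$ for each triple, equal to 0 unless the triple is admissible. Whenever two coordinates are fixed, the sum of $x_{ijk}$ over the third must be at most 1. The objective is to maximize $\sum_{i,j,k}x_{ijk}$. Its optimum $LP_{opt}$ is at least $OPT$, and an optimal solution can be found in polynomial time.

We regard cells as edges between rows and columns, and use one classical fact [12, Chapters 17–18]. Let a bipartite graph have nonnegative rational edge weights $q$, and let $y\ge0$ be a vector on its edges that sums to at most 1 at each vertex. Then a maximum-weight matching has weight at least $\sum_c q(c)y_c$, and such a matching can be found in polynomial time.

**Theorem 3.** From an optimal solution $x$ of the assignment LP, $n$ maximum-weight bipartite matching computations produce an extension with at least $\left(1-(1-1/n)^n\right)LP_{opt}\ge(1-1/e)LP_{opt}$ new cells.

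**Proof.** For a cell $c=(i,j)$, write $x_{ck}=x_{ijk}$, and for $k=0,\ldots,n$ put

$$q_k(c)=\prod_{\ell=k+1}^n(1-x_{c\ell}).$$

Let $U_0$ be the set of empty cells of $\Pi$. For $k=1,\ldots,n$, choose a matching $M_k$ of maximum $q_k$-weight among the cells $c\in U_{k-1}$ for which $(c,k)$ is admissible. Give its cells color $k$, and set $U_k=U_{k-1}\setminus M_k$. This produces an extension of $\Pi$.

Applying the fact above with $y_c=x_{ck}$, we get

$$q_k(U_k)=q_k(U_{k-1})-q_k(M_k)\le\sum_{c\in U_{k-1}}(1-x_{ck})\,q_k(c)=q_{k-1}(U_{k-1}).$$

Thus $|U_n|=q_n(U_n)\le q_0(U_0)$. Put $z_c=\sum_k x_{ck}\in[0,1]$. The number of new cells is

$$|U_0|-|U_n|\;\ge\;\sum_{c\in U_0}\bigl(1-q_0(c)\bigr)\;\ge\;\sum_{c\in U_0}\left(1-\Bigl(1-\frac{z_c}{n}\Bigr)^n\right)\;\ge\;\left(1-\Bigl(1-\frac1n\Bigr)^n\right)\sum_{c\in U_0}z_c .\tag{2}$$

The second inequality is the AM–GM inequality. The third holds because $z\mapsto 1-(1-z/n)^n$ is concave on $[0,1]$ and vanishes at 0. Since $\sum_c z_c=LP_{opt}$, the theorem follows. $\square$

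The last two inequalities in (2) are those of [7], which follows Goemans and Williamson [6]. If each color $k$ independently draws a matching that contains $c$ with probability $x_{ck}$, then an empty cell $c$ stays empty with probability $q_0(c)$. So (2) also bounds the expected value of the randomized rounding in [7]. The choice of $M_k$ is the method of conditional expectations, with each step performed by one matching computation, in the spirit of Ageev and Sviridenko [1].

## 5 Future work.

The proof of Theorem 1 uses nothing about latin squares beyond (1). If 3 is replaced there by any integer $\Delta\ge2$, the total weight grows by at most $\Delta-2$ in the inductive step, and we obtain $2|B|\le\Delta|A|+w(B)$. Local search for packing sets of size at most $\Delta$ therefore has ratio at most $\frac{\Delta}{2}(1+1/t)$. It would be interesting to know whether another rule for passing on the weights gives the exact bounds of [10], or the ratio $4/3+\varepsilon$ of [3, 5] with larger exchanges, by an equally short induction.
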